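# Personalized Federated Learning from Arbitrary Foundation Models: Exact Replay and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt-based federated learning adapts a frozen vision-language model to clients whose data are scarce and differently distributed. Its existing theory assumes a one-layer text encoder, orthogonal features and Gaussian noise. We prove a personalization theorem with none of these assumptions. Suppose that each client samples from one of $S$ unknown, arbitrary distributions. Fix any training algorithm that works from slightly noisy gradients, through any encoder. Using $O(\log S)$ examples per client, our protocol builds a list that, with high probability, contains *exactly* the prompt this algorithm would reach with unlimited data from a given client. With $O(\log(S/\varepsilon)/\varepsilon^2)$ examples, a client matches the expected test loss of that prompt up to $\varepsilon$. Neither number depends on the model or on the length of training, and no separation, convexity or warm start is needed. The number of clients and the running time are $\Lambda^{O(\log S)}$, where $\Lambda$ is polynomial in $S$, $1/\varepsilon$ and the cost of one training run. We prove that the exponent $\log S$ is necessary for every protocol based on approximate averages over clients, and that order $\log S/\varepsilon^2$ local examples are necessary for any method. The upper bound extends to clients that mix several sources, which includes Dirichlet label skew.

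## 1 Introduction

A pretrained model such as CLIP [3] can be specialized by training a short prompt while its encoders stay frozen [4]. Prompts are cheap to transmit, so they suit federated learning [2, 5]. The obstacle is heterogeneity. One shared prompt cannot serve clients with conflicting tasks, and one client has too few examples to train its own.

Pan, Huang and Shi [1] studied this conflict in a model where each client receives one of $S$ local features. Their method, PromptFolio, mixes a global and a local text feature. Their analysis assumes orthogonal features, Gaussian noise and a text encoder with one nonlinearity, and they leave deeper encoders open. In their bounds, the local prompt is guaranteed to learn more signal than noise only when the local sample size grows with the latent dimension.

The underlying question is how much personalization a federation can deliver. A natural benchmark is the prompt that a client would obtain by running its training algorithm on unlimited data of its own. Can clients with a few examples each reach this benchmark, for a real encoder and arbitrary data?

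Clustering the clients and then training each cluster does not answer the question. During training, the gradients of two client types may differ by far less than the sampling noise of a small local dataset. Such a difference can still send a nonconvex training run to a different prompt. We therefore avoid clustering, and reconstruct the training runs of all types together from moments of the whole population.

We make three contributions.

- **Exact replay.** Any training algorithm driven by noisy gradients can be replayed for the unknown client distributions from $O(\log S)$ examples per client (Theorem 5.1). The encoders, the loss and the distributions are arbitrary.
- **Personalization independent of model size.** A portfolio of $O(S\log(1/\varepsilon))$ prompts brings clients with $O(\log(S/\varepsilon)/\varepsilon^2)$ examples within $\varepsilon$ of the unlimited-data benchmark (Theorem 5.2). The total cost is polynomial for fixed $S$ and quasi-polynomial in general.
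- **Optimality.** The local sample size is optimal up to the $\log(1/\varepsilon)$ term (Theorem 6.1). The exponent $\log S$ in the cost is optimal up to a constant (Theorem 6.2). In the worst case, not knowing the client types raises the cost of training to the power $\Theta(\log S)$.

## 2 Related Work

Two lines of research bear on our question.

### 2.1 Prompt-based and clustered federated learning

PromptFL [5] averages prompts trained as in CoOp [4], and PromptFolio [1] adds a local prompt. Clustered methods keep several shared models and let each client choose one. Mansour et al. [6] showed that the choice costs only about $\log S$ local examples, provided the best $S$-tuple of models can be found. Deng and Qiao [7] proved that such empirical risk minimization is NP-hard in general.

The analysis of IFCA [8] assumes strong convexity, separated clusters and a good initialization. Werner et al. [9] and Kiselman and Levy [10] prove convergence rates for methods that cluster or weight clients during training. Marfoq et al. [11] let each client mix shared sources and prove convergence to stationary points. To our knowledge, no earlier result transfers the test loss of an arbitrary training algorithm to heterogeneous clients with a model-independent local sample size.

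### 2.2 Learning mixtures from small batches

The closest algorithmic results concern linear regression. Kong et al. [12] learn $S$ regression vectors using batches of size about $\sqrt S$ and isotropic Gaussian inputs, and [13] allows smaller batches at a higher cost. Jain et al. [14] run gradient descent for each subpopulation. They need no separation and take polynomial time, but use some batches of size about $\sqrt S$ and assume well-conditioned inputs. For arbitrary sources, identifying the mixture requires $2S-1$ examples per batch [15, 16], exponentially more than we use.

We borrow several tools. Diakonikolas and Kane [17] introduced the strategy of estimating a subspace from moments and listing the points compatible with it. Their list has exponent $O(\log^2S)$ at its best degree, and our decoder gives the $O(\log S)$ needed to match the lower bound. Random Gaussian contractions come from tensor decomposition [18]. Randomized rounding as a source of stability comes from reproducible learning [19], and rounding with exactly Gaussian error is known in quantization [20]. Our lower bound combines spherical designs, used for query lower bounds in [21], with Kearns's parity argument [22].

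## 3 Preliminary

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_\infty$ for its largest absolute entry. The symmetric tensors of order $j$ over $\mathbb R^M$ form $\mathrm{Sym}^j(\mathbb R^M)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Prompt-based federated learning with arbitrary encoders

**Test loss.** A prompt $\mathbf p$ has loss $\ell(\mathbf p,z)\in[0,1]$ on an example $z\in\mathcal Z$, and $L_{\mathcal D}(\mathbf p)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf p,z)$. The main case is the error of the classifier $\mathbf x\mapsto\arg\max_c\mathrm{sim}(g(\mathbf x),h(\mathbf p,\mathbf p_c))$, where $g$ and $h$ are frozen image and text encoders and $\mathbf p_c$ is the prompt of class $c$. We assume nothing about $g$ or $h$.

**Client distribution.** Each client independently draws a distribution $\mathcal D$ from a population $P$ and holds $n$ independent examples from $\mathcal D$. We call $P$ an *$(S,q)$-population* if there are unknown sources $\mathcal Q_1,\dots,\mathcal Q_S$ such that every $\mathcal D$ is a mixture of at most $q$ of them. Put
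$$H=q\ln(eS/q).$$
The model of [1] has $q=1$, so $H=\ln(eS)$. A Dirichlet label split over $C$ classes has $S=q=H=C$. The protocol knows only $S$ and $q$.

**Trainer.** A *$(T,d,\sigma)$-trainer* $\mathcal A$, with $0<\sigma\le1$, runs on a single distribution $\mathcal D$ for $T$ steps. At step $t$ it uses its coins and earlier answers to choose a function $\phi_t:\mathcal Z\to[-1,1]^d$. It receives
$$\mathbb E_{\mathcal D}\,\phi_t+\sigma\boldsymbol\xi_t,\qquad \boldsymbol\xi_t\sim\mathcal N(0,\mathbf I_d)\text{ independent}.$$
It finally outputs a prompt $\mathcal A(\mathcal D)$.

Taking $\phi_t$ to be the clipped gradient at the current prompt gives noisy gradient descent, momentum or Adam on the population loss. Every statistical query algorithm [22] is also covered, by taking $\sigma$ a logarithmic factor below its tolerance. Our benchmark is
$$L^\star=\mathbb E_{\mathcal D\sim P}\,\mathbb E\,L_{\mathcal D}(\mathcal A(\mathcal D)).$$

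**Aggregation protocols.** The server adaptively chooses functions $\Psi:\mathcal Z^n\to[-1,1]$ of a client's data. For each it receives the average $\mathbb E_{\mathcal D\sim P}\mathbb E_{\mathcal D^n}\Psi$ up to an error $\tau$, which may depend arbitrarily on $P$ and the past. It then sends a message to a new client, which uses its own $n$ examples to choose a prompt $\hat{\mathbf p}$. The protocol has *cost* $\Gamma$ if it requests at most $\Gamma$ averages, each with $\tau\ge1/\Gamma$.

FedAvg, PromptFolio and IFCA have this form when updates are bounded and cohorts are large. By Hoeffding's inequality, $\lceil2\Gamma^2\ln(2\Gamma/\delta)\rceil$ fresh clients per average implement a protocol of cost $\Gamma$ with failure probability $\delta$. Running times count real arithmetic operations, eigendecompositions at polynomial cost, and calls to $\mathcal A$, $\phi_t$ and $\ell$.

## 4 Analysis Framework for Decoding Client Gradients

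This section shows how the server can list, to high precision, the expected gradients of clients it cannot tell apart. All proofs are in the appendix.

**Moment subspace.** A product of gradients at different examples of one client is an unbiased estimate of a tensor power of that client's expected gradient. Averaging such products reveals a subspace containing these tensor powers.

**Lemma 4.1 (Moment Subspace).** *Let $f:\mathcal Z\to[-1,1]^M$ and $\mathbf v_{\mathcal D}=(\mathbb E_{\mathcal D}f)^{\otimes j}$. Suppose the tensors $\mathbf v_{\mathcal D}$ span a space of dimension at most $R$, and $n\ge2j$. From $M^{2j}$ averages of accuracy $\tau$, the server can compute a subspace $W\subseteq\mathrm{Sym}^j(\mathbb R^M)$ with $\dim W\le R$ and*
$$\mathbb E_{\mathcal D\sim P}\,\mathrm{dist}(\mathbf v_{\mathcal D},W)^2\le2RM^j\tau .$$

**Random contraction.** Once $j$ exceeds a multiple of $\log R$, every tensor power near $W$ can be roughly located by a random guess. The chance of success does not depend on $M$.

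**Lemma 4.2 (Random Contraction).** *Let $W\subseteq\mathrm{Sym}^j(\mathbb R^M)$ have dimension at most $R$, with $j\ge145\log_2(2R)$. Let $\boldsymbol\psi$ be a unit vector with $\mathrm{dist}(\boldsymbol\psi^{\otimes j},W)\le1/2$. Draw a standard Gaussian tensor $\mathbf G$ in $W$ and independent $\mathbf g_1,\dots,\mathbf g_{j-1}\sim\mathcal N(0,\mathbf I_M)$. Put $\mathbf u=\mathbf G(\mathbf g_1,\dots,\mathbf g_{j-1},\cdot)$. With probability at least $e^{-6j}$,*
$$|\mathbf u-\langle\mathbf u,\boldsymbol\psi\rangle\boldsymbol\psi|<\tfrac16|\langle\mathbf u,\boldsymbol\psi\rangle| .$$

**List decoding.** Recentering and rescaling do not change $\dim W$. We can therefore apply Lemma 4.2 at successively finer scales and halve the error each time. The order $j$, and hence the local sample size, stays fixed.

**Theorem 4.3 (List Decoding).** *Let $P$ be an $(S,q)$-population, $f:\mathcal Z\to[-1,1]^M$ and $\gamma,\delta\in(0,\frac12]$. Using $O(H)$ examples per client and cost $M^2(S/\gamma\delta)^{O(H)}$, the server can output $N=(S/\gamma\delta)^{O(H)}$ vectors with the following property. With probability at least $1-\delta$ over its coins and an independent $\mathcal D\sim P$, some output $\hat{\boldsymbol\mu}$ satisfies $\|\hat{\boldsymbol\mu}-\mathbb E_{\mathcal D}f\|_\infty\le\gamma$. The running time is polynomial in this cost bound.*

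It is essential that $N$ does not depend on $M$. We can decode the gradients of all candidate training runs jointly, so the number of candidates does not multiply from one step to the next.

**Stable noise.** Small gradient errors can be amplified by later training steps. We remove them by generating the trainer's own noise through rounding.

**Lemma 4.4 (Stable Gaussian Noise).** *There is a random map $\mathrm{rd}:\mathbb R\to\mathbb R$ such that $\mathrm{rd}(\mu)\sim\mathcal N(\mu,\sigma^2)$ for every fixed $\mu$. Moreover, $\mathrm{rd}$ is constant on $[\mu-\gamma,\mu+\gamma]$ with probability at least $1-\gamma/\sigma$.*

## 5 PromptReplay: A Prompt Portfolio from Replayed Training Runs

### 5.1 PromptReplay method

The server draws one seed $\omega$. It consists of the trainer's coins and an independent copy of $\mathrm{rd}$ for each of the $Td$ answer coordinates. Given $\omega$, a *history* $\mathbf a$ of answers determines the trainer's next query $\phi_{\mathbf a}$, or its output if $\mathbf a$ has length $T$.

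The *ideal run* on $\mathcal D$ answers each query by rounding $\mathbb E_{\mathcal D}\phi_{\mathbf a}$ with the maps of that step. Call its output $\mathbf p(\mathcal D,\omega)$.

Let $\hat L(\mathbf p)$ be a client's empirical loss on its $n$ examples. For a finite set $\mathcal C$ of prompts, define
$$\Phi(\mathcal C)=\mathbb E\min_{\mathbf p\in\mathcal C}\hat L(\mathbf p),\qquad\Phi(\emptyset)=1,$$
where the expectation is over a random client. This is an average that the server may request.

**Algorithm 1 (PromptReplay).** Given $\delta\in(0,\frac1{10}]$, set
$$\gamma=\frac{\sigma\delta}{2Td},\qquad J_0=\binom Sq\lceil5/\delta\rceil^{q-1},\qquad J=\lceil J_0\ln(1/\delta)\rceil .$$

1. Draw $\omega$, and let $\mathcal F$ contain only the empty history.
2. For $t=1,\dots,T$:
   - Apply Theorem 4.3 to $f=(\phi_{\mathbf a})_{\mathbf a\in\mathcal F}$, with precision $\gamma$ and failure probability $\delta/(2T)$.
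   - For each output $\hat{\boldsymbol\mu}$, run the trainer from the start for $t$ steps. Answer $\phi_{\mathbf a}$ by rounding the corresponding block of $\hat{\boldsymbol\mu}$. Abandon the run if it needs a query with $\mathbf a\notin\mathcal F$.
   - Add all completed histories of length $t$ to $\mathcal F$.
3. Let $\mathcal L$ consist of the outputs of the length-$T$ histories, together with one arbitrary prompt.
4. Start from $\mathcal C=\emptyset$. Repeat $J$ times: estimate $\Phi(\mathcal C\cup\{\mathbf p\})$ to accuracy $\delta/(2J_0)$ for every $\mathbf p\in\mathcal L$, and add a minimizer to $\mathcal C$.
5. Send $\mathcal C$ to the client, which chooses $\hat{\mathbf p}\in\arg\min_{\mathcal C}\hat L$.

### 5.2 Analysis for PromptReplay

**Theorem 5.1 (Exact Replay).** *Let $P$ be any $(S,q)$-population and $\mathcal A$ any $(T,d,\sigma)$-trainer. For every $\mathcal D$, the prompt $\mathbf p(\mathcal D,\omega)$ has the same law as $\mathcal A(\mathcal D)$. For $\mathcal D\sim P$ independent of the protocol,*
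$$\Pr\big(\mathbf p(\mathcal D,\omega)\in\mathcal L\big)\ge1-\delta .$$
*Steps 1–3 use $O(H)$ examples per client. Their cost, running time and list size are at most $(STd/\sigma\delta)^{O(H)}$.*

The list contains the trained prompt itself. Whatever features the trainer learns on a single distribution are therefore also learned by the federation, and the training dynamics need not be analyzed.

**Theorem 5.2 (Test Loss).** *Let $\varepsilon\in(0,\frac12]$ and $\Lambda=STd/(\sigma\varepsilon)$. In the setting of Theorem 5.1, run Algorithm 1 with $\delta=\varepsilon/5$. Then*
$$n=O\!\left(\frac{H+q\ln(1/\varepsilon)}{\varepsilon^2}\right)$$
*examples per client suffice for*
$$\mathbb E\,L_{\mathcal D}(\hat{\mathbf p})\le L^\star+\varepsilon .$$
*The cost and running time are $\Lambda^{O(H)}$.*

For $q=1$, this gives $n=O(\ln(S/\varepsilon)/\varepsilon^2)$, a portfolio of $O(S\ln(1/\varepsilon))$ prompts, and cost $\Lambda^{O(\ln eS)}$.

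As an example, suppose each of the $S$ types is labeled by its own linear classifier on frozen features of finite bit length. Such classifiers can be learned with polynomially many statistical queries of inverse-polynomial tolerance [23]. Theorem 5.2 then gives average error $\varepsilon$ in quasi-polynomial time from $O(\ln(S/\varepsilon)/\varepsilon^2)$ examples per client. It needs no margin and no assumption on the feature distributions.

## 6 Optimality

### 6.1 Number of examples per client

**Theorem 6.1 (Local Sample Size).** *Let $S\ge16$ and $\varepsilon\le1/16$. There are an $(S,1)$-population, a loss and a one-step trainer for which every method with $n\le\ln S/(1024\varepsilon^2)$ has expected test loss at least $L^\star+3\varepsilon$. This holds even if the method knows $P$.*

### 6.2 Cost of aggregation

The cost cannot be made polynomial in $S$ and $\Lambda$, even when clients hold many more examples.

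**Theorem 6.2 (Aggregation Cost).** *There is an absolute constant $B_0$ with the following property. For all integers $S\ge16$ and $B\ge\max(S,B_0)$, there are a binary classification model and a gradient-based trainer with $STd/\sigma\le3B^{12}$. For every aggregation protocol with $n\le B$ and cost*
$$\Gamma\le B^{\lfloor\log_4S\rfloor/16},$$
*some $(S,1)$-population and some admissible answers give expected test error at least $0.4$, while $L^\star\le0.01$. This holds even if computation is unlimited and the client may output any classifier.*

With $\varepsilon=1/4$ these instances have $\Lambda\le B^{13}$. Their cost is therefore $\Lambda^{\Omega(\log S)}$, which matches Theorem 5.2.

In the construction, each type has a hidden direction that shows faintly in its gradients, and knowing the direction unlocks the labels. The $S$ directions imitate the uniform distribution on a sphere up to degree about $\log S$. The server must either measure a moment of that degree or search a sphere of that dimension.

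## 7 Conclusion

When clients draw from a limited number of sources, a federation can match unlimited local training for any encoder and any data distributions. The local sample size depends only on the heterogeneity and the target accuracy. For $S$ client types, the worst-case aggregation cost is $\Lambda^{\Theta(\log S)}$.

The results have limits. The constant in our exponent is large, so PromptReplay is not a practical method as stated. The clients must be exact mixtures of the sources. Theorem 6.2 concerns aggregation protocols and a specially built trainer, and it matches the upper bound only for constant $q$. Finding natural encoders for which the cost is polynomial in $S$ remains open.

## References

[1] B. Pan, W. Huang, Y. Shi. Federated learning from vision-language foundation models: Theoretical analysis and method. NeurIPS, 2024.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

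[3] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[4] K. Zhou, J. Yang, C. C. Loy, Z. Liu. Learning to prompt for vision-language models. IJCV, 2022.

[5] T. Guo et al. PromptFL: Let federated participants cooperatively learn prompts instead of models. IEEE Trans. Mobile Computing, 2023.

[6] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619.

[7] Y. Deng, M. Qiao. Collaborative learning with different labeling functions. ICML, 2024.

[8] A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.

[9] M. Werner et al. Provably personalized and robust federated learning. TMLR, 2023.

[10] Y. Kiselman, K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322.

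[11] O. Marfoq et al. Federated multi-task learning under a mixture of distributions. NeurIPS, 2021.

[12] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[13] W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. NeurIPS, 2020.

[14] A. Jain, R. Sen, W. Kong, A. Das, A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973.

[15] Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. ITCS, 2014.

[16] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. Annals of Statistics, 2019.

[17] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[18] R. Ge, T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. RANDOM, 2015.

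[19] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[20] M. Hegazy, C. T. Li. Randomized quantization with exact error distribution. IEEE Information Theory Workshop, 2022.

[21] I. Diakonikolas, D. Kane, Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.

[22] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[23] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[24] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[25] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC, 2004.

[26] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

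## Appendix A: Analysis framework

We use two published facts.

- **Hypercontractivity** [24, Chapter 5]. A polynomial $F$ of degree at most $j$ in independent standard Gaussians satisfies $\mathbb EF^4\le9^j(\mathbb EF^2)^2$.
- **Barycentric spanners** [25]. Given $\mathbf V\in\mathbb R^{M\times s}$ of rank $s$, one can find in polynomial time a set $I$ of $s$ rows such that every entry of $\mathbf V\mathbf V_I^{-1}$ lies in $[-2,2]$.

### A.1 Proof of Lemma 4.1

Let $\boldsymbol\Sigma=\mathbb E_{\mathcal D}\,\mathbf v_{\mathcal D}\mathbf v_{\mathcal D}^\top$. It is positive semidefinite, has rank at most $R$ and is supported on $\mathrm{Sym}^j(\mathbb R^M)$. Examples are independent given $\mathcal D$, so each entry of $\boldsymbol\Sigma$ is the average of a product $f_{i_1}(z_1)\cdots f_{i_{2j}}(z_{2j})$.

Estimate all entries, symmetrize the matrix, and compress it to $\mathrm{Sym}^j(\mathbb R^M)$. The result $\hat{\boldsymbol\Sigma}$ has error at most $M^j\tau$ in Frobenius norm, and hence in operator norm.

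If $\dim\mathrm{Sym}^j(\mathbb R^M)\le R$, let $W$ be the whole space. Otherwise let $W$ be spanned by the top $R$ eigenvectors of $\hat{\boldsymbol\Sigma}$. By Weyl's inequality the remaining eigenvalues are at most $M^j\tau$. The compression of $\boldsymbol\Sigma$ to $W^\perp$ therefore has norm at most $2M^j\tau$ and rank at most $R$. Its trace equals $\mathbb E\,\mathrm{dist}(\mathbf v_{\mathcal D},W)^2$. ∎

### A.2 Proof of Lemma 4.2

Put $X=\langle\mathbf u,\boldsymbol\psi\rangle^2$ and $Y=|\mathbf u|^2-X$. The desired event is $\mathcal E=\{Y<X/36\}$. We first work under the law $\tilde{\mathbb P}$ in which each $\mathbf g_i$ is instead drawn from $\mathcal N(\boldsymbol\psi,\mathbf I)$.

Choose an orthonormal basis, indexed by $0,\dots,M-1$, whose vector of index $0$ is $\boldsymbol\psi$. Let $w_l$ be the sum of $\mathbb E\,\mathbf G_{i_1\dots i_j}^2$ over the tuples with exactly $l$ nonzero indices. Then
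$$\sum_lw_l=\dim W\le R,\qquad w_0=1-\mathrm{dist}(\boldsymbol\psi^{\otimes j},W)^2\ge\tfrac12 .$$

In this basis $\tilde{\mathbb E}\,\mathbf g_i\mathbf g_i^\top=\mathrm{diag}(2,1,\dots,1)$. Each zero among the first $j-1$ indices thus contributes a factor $2$ to the second moment of $\mathbf u$. Because $\mathbf G$ is symmetric, the tuples whose last index is nonzero carry the fraction $l/j$ of $w_l$. Hence
$$\tilde{\mathbb E}X=\sum_lw_l\,2^{j-1-l}\Big(1-\frac lj\Big),\qquad\tilde{\mathbb E}Y=\sum_lw_l\,2^{j-l}\,\frac lj .$$

Let $\bar l$ be the mean of $l$ under probabilities proportional to $w_l2^{-l}$. By Jensen's inequality,
$$2^{\bar l}\le\frac{\sum_lw_l}{\sum_lw_l2^{-l}}\le2R .$$
So $\bar l\le j/145$, and
$$\frac{\tilde{\mathbb E}Y}{\tilde{\mathbb E}X}=\frac{2\bar l}{j-\bar l}\le\frac1{72}.$$

It follows that $\tilde{\mathbb E}[X\mathbb 1_{\mathcal E^c}]\le36\,\tilde{\mathbb E}Y\le\frac12\tilde{\mathbb E}X$. The variable $\langle\mathbf u,\boldsymbol\psi\rangle$ has degree at most $j$ in the standard Gaussians $\mathbf G$ and $\mathbf g_i-\boldsymbol\psi$. Cauchy–Schwarz and hypercontractivity give
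$$\tilde{\mathbb P}(\mathcal E)\ge\frac{(\tilde{\mathbb E}X)^2}{4\,\tilde{\mathbb E}X^2}\ge\frac{9^{-j}}4 .$$

The density $d\tilde{\mathbb P}/d\mathbb P$ has second moment $e^{j-1}$ under the original law $\mathbb P$. Applying Cauchy–Schwarz again,
$$\mathbb P(\mathcal E)\ge e^{-j}\,\tilde{\mathbb P}(\mathcal E)^2\ge\frac{(81e)^{-j}}{16}\ge e^{-6j},$$
where the last step uses $j\ge145$. ∎

### A.3 Proof of Theorem 4.3

Write $\boldsymbol\mu=\mathbb E_{\mathcal D}f$ and $\kappa=\gamma/(5\sqrt S)$.

**Step 1: reduction to $S$ coordinates.** All possible $\boldsymbol\mu$ lie in the span of the $S$ vectors $\mathbb E_{\mathcal Q_i}f$. Apply Lemma 4.1 with $j=1$, $R=S$ and $\tau=\delta\kappa^2/(6SM)$. It returns a subspace $W_1$ of dimension $s=\min(S,M)$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\mathrm{dist}(\boldsymbol\mu,W_1)\le\kappa.\tag{1}$$

Take a basis matrix $\mathbf V$ of $W_1$ and a spanner $I$. Put $\mathbf K=\mathbf V\mathbf V_I^{-1}$ and $\mathbf x=\boldsymbol\mu_I\in[-1,1]^s$. Every row of $\mathbf K$ has norm at most $2\sqrt S$, and $\mathbf w=\mathbf K\mathbf w_I$ for all $\mathbf w\in W_1$.

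Let $\mathbf w$ be the projection of $\boldsymbol\mu$ onto $W_1$. If (1) holds and $|\mathbf c-\mathbf x|\le\kappa$, then
$$\|\mathbf K\mathbf c-\boldsymbol\mu\|_\infty\le2\sqrt S\,|\mathbf c-\mathbf w_I|+\kappa\le(4\sqrt S+1)\kappa\le\gamma.\tag{2}$$
It remains to find such a vector $\mathbf c$.

**Step 2: the moment subspace.** The vector $(1,\mathbf x)$ lies in one of $\binom Sq$ fixed subspaces of dimension at most $q$. The tensors $(1,\mathbf x)^{\otimes j}$ therefore span a space of dimension at most
$$R=\binom Sq\binom{j+q}q .$$
We have $\binom Sq\le e^H$. Since $1\le q\le H$, we also have $\binom{j+q}q\le(e(1+j/q))^q\le(e(1+j/H))^H$. Hence
$$\ln(2R)\le H\big(3+\ln(1+j/H)\big).$$
For a large absolute constant $C_0$, the choice $j=\lceil C_0H\rceil$ thus satisfies $j\ge145\log_2(2R)$.

Put $\beta=\frac12\big(\kappa/(4\sqrt S)\big)^j$. Apply Lemma 4.1 to $(1,f_I)$ with $\tau=\delta\beta^2/(6R(S+1)^j)$. With probability at least $1-\delta/3$, the resulting subspace $W$ satisfies
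$$\mathrm{dist}\big((1,\mathbf x)^{\otimes j},W\big)\le\beta.\tag{3}$$

**Step 3: successive refinement.** One *trial* starts from $\mathbf c=0$ and $\rho=\sqrt S$. While $\rho>\kappa$, it does the following.

- Define the linear map $\mathbf A(v_0,\mathbf v)=(v_0,(\mathbf v-v_0\mathbf c)/\rho)$.
- Draw $\mathbf u=(u_0,\mathbf u')$ as in Lemma 4.2 from the subspace $W'=\mathbf A^{\otimes j}W$.
- Replace $\mathbf c$ by $\mathbf c+\rho\,\mathbf u'/u_0$, unless $u_0=0$. Then halve $\rho$.

Fix $\mathcal D$ satisfying (3). Suppose that $|\mathbf x-\mathbf c|\le\rho$ before an iteration, as is true initially. Then $|\mathbf c|\le2\sqrt S$, so
$$\|\mathbf A\|_{\rm op}\le1+\frac{1+|\mathbf c|}\rho\le\frac{4\sqrt S}\kappa .$$
Let $\mathbf x'=(\mathbf x-\mathbf c)/\rho$ and $\boldsymbol\psi=(1,\mathbf x')/|(1,\mathbf x')|$. The space $W'$ consists of symmetric tensors and has dimension at most $R$. By (3), $\mathrm{dist}(\boldsymbol\psi^{\otimes j},W')\le\|\mathbf A\|_{\rm op}^j\,\beta\le\frac12$.

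By Lemma 4.2, with conditional probability at least $e^{-6j}$, the vector $\mathbf u$ is a nonzero multiple of $(1,\mathbf x')+(\zeta_0,\boldsymbol\zeta')$ with $|(\zeta_0,\boldsymbol\zeta')|\le\sqrt2/6$. In that case, since $|\mathbf x'|\le1$,
$$\Big|\frac{\mathbf u'}{u_0}-\mathbf x'\Big|=\frac{|\boldsymbol\zeta'-\zeta_0\mathbf x'|}{|1+\zeta_0|}\le\frac{1/3}{1-\sqrt2/6}<\frac12 .$$
So $|\mathbf x-\mathbf c|\le\rho$ also holds after the iteration.

A trial has $k=\lceil\log_2(5S/\gamma)\rceil$ iterations. It therefore ends with $|\mathbf c-\mathbf x|\le\kappa$ with probability at least $e^{-6jk}$. Run $N=\lceil e^{6jk}\ln(3/\delta)\rceil$ independent trials and output $\mathbf K\mathbf c$ for each. They all fail with probability at most $\delta/3$. Together with (1)–(3), this proves correctness.

The procedure uses $2j=O(H)$ examples per client and at most $M^2+(S+1)^{2j}$ averages. The bounds on cost, time and $N$ follow from the stated parameters. ∎

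### A.4 Proof of Lemma 4.4

Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^3$, and let $U$ be independent and uniform on $[0,1]$. Define $\mathrm{rd}(\mu)$ as the nearest point of the grid $2\sigma\chi(\mathbb Z+U)$.

Given $\chi$, the error $\mathrm{rd}(\mu)-\mu$ is uniform on $[-\sigma\chi,\sigma\chi]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So the error has the law of $\sigma$ times one coordinate of the Gaussian vector.

The breakpoints of $\mathrm{rd}$ form a uniformly shifted grid of spacing $2\sigma\chi$. One of them lies in $[\mu-\gamma,\mu+\gamma]$ with probability at most $(\gamma/\sigma)\,\mathbb E\chi^{-1}=(\gamma/\sigma)\sqrt{2/\pi}$. ∎

## Appendix B: Theoretical analysis for PromptReplay

### B.1 Proof of Theorem 5.1

Fix $\mathcal D$. The $t$-th query of the ideal run is independent of the rounding maps of step $t$. By Lemma 4.4, its answer has conditional law $\mathcal N(\mathbb E_{\mathcal D}\phi_t,\sigma^2\mathbf I)$. Hence $\mathbf p(\mathcal D,\omega)$ has the law of $\mathcal A(\mathcal D)$.

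Call the ideal run *stable* if each of its $Td$ rounding maps is constant within distance $\gamma$ of the value it rounds. By Lemma 4.4 and a union bound, stability fails with probability at most $Td\gamma/\sigma=\delta/2$.

Now let $\mathcal D\sim P$. The set $\mathcal F$ at each stage is independent of $\mathcal D$, so Theorem 4.3 applies conditionally on the protocol's past. With probability at least $1-\delta/2$, at every stage some output is $\gamma$-accurate for $\mathcal D$ on all queries indexed by $\mathcal F$.

Assume both events. We show by induction that, after stage $t$, the set $\mathcal F$ contains the ideal histories of lengths $0,\dots,t$. This is true for $t=0$. At stage $t$, the first $t$ ideal queries are all among those decoded. By stability, the accurate output gives the ideal rounded answer to each of them in turn. Its run is thus completed, and the ideal history of length $t$ is added. Taking $t=T$ gives $\mathbf p(\mathcal D,\omega)\in\mathcal L$.

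Each stage adds at most $N=(STd/\sigma\delta)^{O(H)}$ histories, whatever the current size of $\mathcal F$. Every call to the decoder therefore has $M\le d(1+TN)$. The resource bounds follow from Theorem 4.3. ∎

### B.2 Proof of Theorem 5.2

Condition on $\mathcal L$, and put $L_{\mathcal L}=\mathbb E_{\mathcal D}\min_{\mathbf p\in\mathcal L}L_{\mathcal D}(\mathbf p)$. Losses lie in $[0,1]$, so Theorem 5.1 gives
$$\mathbb EL_{\mathcal L}\le L^\star+\delta.\tag{4}$$

**A small portfolio exists.** A simplex with $q$ vertices has dimension $q-1$ and $\ell_1$-diameter at most $2$. By the volume bound, it has a $\delta$-net in $\ell_1$ of size at most $(1+4/\delta)^{q-1}$. Taking such a net for each set of $q$ sources gives at most $J_0$ mixtures. For every $\mathcal D$, one of these mixtures $\mathcal D'$ satisfies $|L_{\mathcal D}-L_{\mathcal D'}|\le\delta/2$ at all prompts.

Let $\mathcal C^*$ contain a best prompt in $\mathcal L$ for each net mixture. The prompt chosen for $\mathcal D'$ is within $\delta$ of the best prompt in $\mathcal L$ for $\mathcal D$. Since $\hat L$ is unbiased given $\mathcal D$,
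$$\Phi(\mathcal C^*)\le L_{\mathcal L}+\delta.\tag{5}$$

**Greedy selection competes with it.** We follow the argument of [26]. For every $\mathcal C$,
$$\Phi(\mathcal C)-\Phi(\mathcal C^*)\le\sum_{\mathbf p\in\mathcal C^*}\big(\Phi(\mathcal C)-\Phi(\mathcal C\cup\{\mathbf p\})\big).$$
Indeed, this holds for each client before averaging: every term is nonnegative, and the term of the client's best prompt in $\mathcal C^*$ is at least the left side.

So one greedy step turns the gap $\Delta=\Phi(\mathcal C)-\Phi(\mathcal C^*)$ into at most $(1-1/J_0)\Delta+\delta/J_0$, where the last term accounts for estimation error. Initially $\Delta\le1$. After $J$ steps,
$$\Phi(\mathcal C)\le\Phi(\mathcal C^*)+2\delta.\tag{6}$$

**The client's choice generalizes.** The new client's data are independent of $\mathcal C$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E[L_{\mathcal D}(\hat{\mathbf p})\mid\mathcal C]\le\Phi(\mathcal C)+\sqrt{\frac{\ln J}{2n}}.\tag{7}$$

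Take $n\ge\max(2j,\ln J/(2\delta^2))$, with $j$ as in Appendix A.3. Combining (4)–(7) gives $\mathbb EL_{\mathcal D}(\hat{\mathbf p})\le L^\star+5\delta=L^\star+\varepsilon$.

Finally, $\ln J=O(H+q\ln(1/\varepsilon))$. Step 4 requests $J|\mathcal L|$ averages of accuracy $\delta/(2J_0)$, so its cost is $\Lambda^{O(H)}$. ∎

## Appendix C: Lower bounds

### C.1 Proof of Theorem 6.1

Let the prompts be $1,\dots,S$, let $\mathcal Z=\{0,1\}^S$, and set $\ell(p,z)=z_p$. Under source $s$ the bits are independent and fair, except that bit $s$ has mean $\frac12-8\varepsilon$. Let $P$ be uniform over the sources.

The trainer queries $\phi(z)=z$ and outputs the index of the smallest answer. For small enough $\sigma$, it has $L^\star\le\frac12-7\varepsilon$.

The Kullback–Leibler divergence of each source from the uniform law is at most $4(8\varepsilon)^2$. A client's data therefore carry at most $256n\varepsilon^2$ nats of information about its source $s$. By Fano's inequality,
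$$\Pr(\hat p=s)\le\frac{256n\varepsilon^2+\ln2}{\ln S}\le\frac12 .$$
The expected loss is thus at least $\frac12-4\varepsilon\ge L^\star+3\varepsilon$. ∎

### C.2 Proof of Theorem 6.2

Set $r=\lfloor\log_4S\rfloor\ge2$, $m=B^3$, $\rho=B^{-2}$ and $\sigma=B^{-7}$.

**Distributions.** Partition $\mathbb R^r$ into half-open cubes of side $B^{-2}$. Give the cubes that meet $[-2,2]^r$ distinct keys in $\{0,1\}^k$, where $k=\lceil r\log_2(5B^2)\rceil$. Let $\alpha(\boldsymbol\theta)$ be the key of the cube containing $\boldsymbol\theta$, and put $\chi_\alpha(\mathbf x)=(-1)^{\alpha\cdot\mathbf x}$.

For a unit vector $\boldsymbol\theta$ and $\mathbf b\in\{\pm1\}^m$, the distribution $\mathcal D_{\boldsymbol\theta,\mathbf b}$ independently draws

- $\mathbf v\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_r\}$ with probability $(1+\rho\langle\boldsymbol\theta,\mathbf v\rangle)/(2r)$,
- a uniform index $i\in\{1,\dots,m\}$,
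- a uniform string $\mathbf x\in\{0,1\}^k$.

The label is $y=b_i\,\chi_{\alpha(\boldsymbol\theta)}(\mathbf x)$.

**Model and trainer.** A prompt $(\mathbf p^1,\mathbf p^2,\mathbf p^3)\in\mathbb R^r\times\mathbb R^m\times\mathbb R^k$ predicts the sign of the score $p^2_i\prod_a(1-2p^3_ax_a)$, where superscripts index the three blocks. The training loss is $\langle\mathbf p^1,\mathbf v\rangle$ minus $y$ times the score. At the prompt $(0,0,\alpha)$, its gradient is
$$\big(\mathbf v,\;-y\chi_\alpha(\mathbf x)\,\mathbf e_i,\;0\big).$$
The first block has mean $\rho\boldsymbol\theta/r$. The second has mean $-\mathbf b/m$ if $\alpha=\alpha(\boldsymbol\theta)$, and mean zero otherwise.

One noisy gradient estimates each coordinate of $\boldsymbol\theta$ with standard deviation $r\sigma/\rho\le B^{-4}$. If all these errors are below $B^{-2}/2$, at most $2^r$ candidate keys remain. The trainer takes one gradient at each candidate. If all errors in the second blocks are below $1/(2m)$, it recovers $\alpha(\boldsymbol\theta)$ and $\mathbf b$. It then outputs $(0,\mathbf b,\alpha(\boldsymbol\theta))$, which has zero error.

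By Chebyshev's inequality, the trainer fails with probability at most $4rB^{-4}+4\cdot2^rmB^{-8}\le0.01$. It has $T=2^r+1\le B$ and $d=r+m+k\le3B^3$, so $STd/\sigma\le3B^{12}$.

**A random population.** Polynomials of degree at most $r$ on $\mathbb R^r$ form a space of dimension $\binom{2r}r\le S$. By Carathéodory's theorem, there are at most $S$ unit vectors $\boldsymbol\theta_s$ and probabilities $\pi_s$ that average every such polynomial exactly as the uniform measure on the sphere does.

Draw a Haar orthogonal matrix $\mathbf O$ and independent uniform vectors $\mathbf b_s$. Let $P$ give mass $\pi_s$ to $\mathcal D_{\mathbf O\boldsymbol\theta_s,\mathbf b_s}$. Each $\mathbf O\boldsymbol\theta_s$ is uniform on the sphere.

A spherical cap of angle $\varphi\le\pi/2$ has measure at most $\frac12\sin^{r-1}\varphi$. This follows by substituting $\sin t=\sin\varphi\sin u$ in $\int_0^\varphi\sin^{r-2}t\,dt$. Each cube has diameter at most $1/B$, so a uniform $\boldsymbol\theta$ satisfies
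$$\max_\alpha\Pr(\alpha(\boldsymbol\theta)=\alpha)\le B^{-(r-1)}.\tag{8}$$

**One average reveals almost nothing.** Fix $\Psi:\mathcal Z^n\to[-1,1]$. From now on $\mathbf v,\mathbf i,\mathbf x$ denote the $n$-tuples of inputs. Expand $\Psi$ in the labels:
$$\Psi=\sum_{A\subseteq\{1,\dots,n\}}\Psi_A(\mathbf v,\mathbf i,\mathbf x)\prod_{l\in A}y_l,\qquad\sum_A\Psi_A^2\le1 .$$
The density of $\mathbf v$ relative to the uniform law is $\lambda_{\boldsymbol\theta}(\mathbf v)=\prod_l(1+\rho\langle\boldsymbol\theta,\mathbf v_l\rangle)$, which is at most $e$. With all inputs drawn uniformly, define
$$F(\boldsymbol\theta)=\mathbb E[\lambda_{\boldsymbol\theta}\Psi_\emptyset],\qquad c_A(\mathbf v,\mathbf i,\alpha)=\mathbb E_{\mathbf x}\Big[\Psi_A\prod_{l\in A}\chi_\alpha(\mathbf x_l)\Big],$$
$$G(\boldsymbol\theta,\mathbf b)=\mathbb E_{\mathbf v,\mathbf i}\Big[\lambda_{\boldsymbol\theta}\sum_{A\ne\emptyset}c_A(\mathbf v,\mathbf i,\alpha(\boldsymbol\theta))\prod_{l\in A}b_{i_l}\Big].$$
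The mean of $\Psi$ under $\mathcal D_{\boldsymbol\theta,\mathbf b}^n$ equals $F(\boldsymbol\theta)+G(\boldsymbol\theta,\mathbf b)$. Let $\bar\Psi$ be the average of $F$ over the sphere. It does not depend on $\mathbf O$ or the $\mathbf b_s$.

The function $F$ is a polynomial. Since $n\rho\le1/B$, its terms of degree above $r$ sum to at most $\sum_{l>r}\binom nl\rho^l\le B^{-r-1}$ in absolute value on the sphere. The rotated points average the remaining terms exactly. Hence
$$\Big|\sum_s\pi_sF(\mathbf O\boldsymbol\theta_s)-\bar\Psi\Big|\le2B^{-r-1}.\tag{9}$$

To bound $G$, fix $\mathbf v$ and $\mathbf i$. For each $A\ne\emptyset$, the functions $\prod_{l\in A}\chi_\alpha(\mathbf x_l)$ are orthonormal as $\alpha$ varies. Bessel's inequality gives
$$\sum_\alpha\sum_{A\ne\emptyset}c_A(\mathbf v,\mathbf i,\alpha)^2\le1 .$$
Let $\nu$ be $n$ minus the number of distinct entries of $\mathbf i$. At most $2^\nu$ sets $A$ yield the same character $\prod_{l\in A}b_{i_l}$ of $\mathbf b$, and distinct characters are orthogonal. By Cauchy–Schwarz and (8),
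$$\mathbb E_{\boldsymbol\theta,\mathbf b}\Big(\sum_{A\ne\emptyset}c_A(\mathbf v,\mathbf i,\alpha(\boldsymbol\theta))\prod_{l\in A}b_{i_l}\Big)^2\le2^\nu B^{-(r-1)} .$$
Each index repeats an earlier one with conditional probability at most $n/m$, so $\mathbb E2^\nu\le(1+n/m)^n\le e$. It follows that $\mathbb E|G|\le e^{3/2}B^{-(r-1)/2}$. Combining this with (9) and using $r\ge2$,
$$\mathbb E_{\mathbf O,(\mathbf b_s)}\big|\mathbb E_{\mathcal D\sim P}\mathbb E_{\mathcal D^n}\Psi-\bar\Psi\big|\le6B^{-r/4}.\tag{10}$$

**The protocol fails.** Answer each request $\Psi$ by $\bar\Psi$ whenever this is within $1/\Gamma$ of the true average, and by the true average otherwise. Compare the resulting run with a *null run*, which uses the same coins and always receives $\bar\Psi$.

The requests of the null run are independent of $P$. By (10), Markov's inequality and a union bound, the two runs differ with probability at most
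$$6\Gamma^2B^{-r/4}\le6B^{-r/8}\le6B^{-1/4}.$$

In the null run, the server's message is independent of $P$. With probability at least $1-n/m\ge1-B^{-2}$, the index of a test example is absent from the new client's data. Its label is then a fair sign, independent of the message, the client's data and the test input.

Averaged over the random population, the protocol's error is therefore at least
$$\tfrac12(1-B^{-2})-6B^{-1/4}\ge0.4$$
once $B_0$ is large enough. Some realization of $P$ has at least this error, and every realization has $L^\star\le0.01$. ∎
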